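\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\DP}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title[One-pass estimation of $\lambda$-exponential families]{Every heavy-tailed $\lambda$-exponential family can be learned in one pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $\lambda$-exponential family is the constant-curvature counterpart of the exponential family. In the heavy-tailed case $\lambda<0$ its log-likelihood need not be concave, and in general it has no sufficient statistic of fixed dimension. We show that every such family can nevertheless be estimated in a single pass, by a conformal mirror descent which stores one point of $\R^d$. After $n$ observations the expected logarithmic divergence from the true parameter is $O(d\log n/n)$. The constants are explicit, and no regularity of the reference measure is required. The estimator converges from every initial point and is Fisher efficient. We also prove global convergence and efficiency for a projection-free form of the online natural gradient update of Kainth, Wong and Rudzicz. In contrast, maximum likelihood in these families is NP-hard and is not uniformly consistent.
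\end{abstract}

\maketitle

\section{Introduction}

Exponential families owe much of their usefulness to one fact: an efficient estimate is obtained by averaging the data in the dual coordinates. The average can be updated online, and the update is both a mirror descent step and a natural gradient step \cite{a98,rm15}. The $\lambda$-exponential family \cite{w18,WZ22}, a reparameterization of the $q$-exponential family \cite{n11}, replaces the exponential function by a power. Its geometry is well understood. Convex duality becomes {\it $\lambda$-duality}, and the Bregman divergence becomes the {\it logarithmic divergence}.

It is less clear whether this geometry leads to a comparable theory of estimation. The difficult case is $\lambda<0$, which includes Student's $t$-distributions and the Dirichlet perturbation model. Approximate solutions of the likelihood problem were studied in \cite{GCE23}, and an iteration along which the likelihood increases was found in \cite{TWYZ25}. Kainth, Wong and Rudzicz \cite{KWR22} introduced {\it conformal mirror descent} and derived from it an online update which moves the dual variable along a straight line towards each observation. They supported it by simulations and by Amari's efficiency theorem \cite{a98}, which presupposes that the iterates converge. The weight given to an observation is unbounded and depends on the current estimate, so convergence is a real issue. This dependence on the order of the data cannot be avoided outside exponential families \cite{order26}.

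We give a global, finite-sample theory for all $\lambda$-exponential families with $\lambda<0$. We keep the straight-line update, and choose its length by a scalar equation in which the dual potential is replaced by a soft maximum. Our main result (Theorem \ref{thm:main}) is that the resulting estimate $\theta_n$ satisfies
\begin{equation}\label{eqn:intro}
\E\,\LL[\theta^*:\theta_n]\le \frac{(1-\lambda)^2(d+1)\big(140(1-\lambda)B+9\log n\big)}{n-k_0}.
\end{equation}
Here $\LL$ is the logarithmic divergence, $B$ bounds a logarithmic distance between the initial point and the true parameter $\theta^*$, and $k_0=O((1-\lambda)^4dB^2)$. The reference measure enters only through the convex hull of its support. We assume no steepness, no self-concordance and no bound on the Fisher information. For fixed $\lambda$, the bound is optimal up to the factor $B+\log n$.

In Section \ref{sec:background} we review the family and describe it by a convex set in $\R^{d+1}$. In Section \ref{sec:tempered} we define the algorithm and prove \eqref{eqn:intro}. In Section \ref{sec:efficiency} we prove almost sure convergence and Fisher efficiency. The same is shown without the soft maximum for a class containing both examples of \cite{KWR22}. The efficient learning rate turns out to be $(1-\lambda)/k$ rather than $1/k$. In Section \ref{sec:mle} we show that the maximum likelihood estimator satisfies no bound like \eqref{eqn:intro}, and that the maximum of the likelihood is NP-hard to compute. Related work and open questions are discussed in Section \ref{sec:discussion}.

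{\it Notation}: Throughout, $\lambda<0$ is fixed and
\[
s=-1/\lambda,\qquad q=1-\lambda=1+1/s,\qquad \sigma=\min\{s,1\},\qquad D=d+1.
\]
For $y\in\R^d$ we write $\bar y=(1,y)\in\R^D$.

\section{From $\lambda$-duality to convex geometry}\label{sec:background}

\subsection{The $\lambda$-exponential family}
Let $\nu$ be a measure on $\R^d$, and let $H$ be the interior of the convex hull of its support. We assume that
\begin{equation}\label{eqn:assumption}
H\ne\emptyset,\qquad H\text{ contains no line},\qquad \int(1+|y|)^{1/\lambda}\,d\nu(y)<\infty.
\end{equation}
These conditions only say that the family below exists and has $d$ identifiable parameters. After a translation we may assume $0\in H$. Let $\Theta$ be the interior of $\{\theta: 1+\lambda\DP{\theta}{y}\ge0\text{ on }H\}$, which is a nonempty bounded convex set. The {\it $\lambda$-exponential family} consists of the probability densities
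\begin{equation}\label{eqn:family}
p_\theta(y)=(1+\lambda\DP{\theta}{y})^{1/\lambda}e^{-\varphi(\theta)}
\end{equation}
with respect to $\nu$. The potential $\varphi$ is finite and smooth on $\Theta$. It may be finite at some boundary points, which we allow as estimates.

The observations $Y_1,Y_2,\ldots$ are i.i.d.~with density $p_*=p_{\theta^*}$, where $\theta^*\in\Theta$, and $(\F_k)$ is their filtration. Our loss is the R\'enyi divergence of order $q$,
\[
\LL[\theta^*:\theta]=s\log\int p_\theta^{\,q}\,p_*^{1-q}\,d\nu .
\]
On $\Theta$ it is the $\lambda$-logarithmic divergence of $\varphi$ \cite{WZ22}. Since $q>1$, it dominates the Kullback--Leibler divergence of $p_\theta$ from $p_*$.

For $\eta\in H$ we define $p_\theta(\eta)$ by the formula \eqref{eqn:family}. The dual potential is
\[
\psi(\eta)=\max_{\theta\in\overline\Theta}\log p_\theta(\eta).
\]
We denote the maximizer by $\theta(\eta)$. When it lies in $\Theta$, it is the image of $\eta$ under the inverse $\lambda$-mirror map. Given an observation $y$ and a learning rate $\delta$, the update of \cite[Section 4]{KWR22} is
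\begin{equation}\label{eqn:KWR}
\eta'=\eta+\delta w\,(y-\eta),\qquad w=\frac{1+\lambda\DP{\theta(\eta)}{\eta}}{1+\lambda\DP{\theta(\eta)}{y}},
\end{equation}
followed by a projection if $\eta'\notin H$.

\subsection{Homogeneous coordinates}
Let $K\subset\R^D$ be the closed convex cone generated by $\{\bar y:y\in H\}$, and let $K^*$ be its dual cone. Both have nonempty interior, and $\inte K$ consists of the positive multiples of the points $\bar\eta$, $\eta\in H$. For $\xi\in K^*$ let
\[
p_\xi(y)=\DP{\xi}{\bar y}^{-s},\qquad Z(\xi)=\int p_\xi\,d\nu,\qquad N(\xi)=Z(\xi)^{-1/s}.
\]
The function $Z$ is lower semicontinuous, strictly convex where finite, and smooth on $\inte K^*$. The function $N$ is homogeneous of degree one. The sub-probability densities form the closed convex set
\[
\Xi=\{\xi\in K^*:Z(\xi)\le1\},\qquad\text{and}\qquad \Xi+K^*=\Xi .
\]
The densities \eqref{eqn:family} correspond to the points with $Z(\xi)=1$, via $\xi=e^{-\lambda\varphi(\theta)}(1,\lambda\theta)$. Let $\xi^*\in\inte K^*$ correspond to $\theta^*$. For nonzero $S\in K$ define
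\[
N^\circ(S)=\inf_{\xi\in\Xi}\DP{\xi}{S},\qquad V(S)=\frac{\DP{\xi^*}{S}}{N^\circ(S)}\ge1,\qquad \hat S=\frac{S}{\DP{\xi^*}{S}}.
\]
Thus $N^\circ(\bar\eta)=e^{\lambda\psi(\eta)}$. The function $N^\circ$ is upper semicontinuous, and the points $\hat S$ form a compact set.

\begin{lemma}\label{lem:basic}
For $S\in\inte K$ the infimum defining $N^\circ(S)$ is attained at a unique point $\xi(S)$. It is continuous in $S$, satisfies $Z(\xi(S))=1$, and
\begin{equation}\label{eqn:riskV}
\int p_{\xi(S)}^{\,q}\,p_*^{1-q}\,d\nu\le V(S).
\end{equation}
In particular $\LL[\theta^*:\theta(\eta)]\le s\log V(\bar\eta)$. If $V(S_k)\to1$, then $\hat S_k\to\mu:=\nabla N(\xi^*)$.
\end{lemma}
\begin{proof}
The sublevel sets of $\DP{\cdot}{S}$ in $\Xi$ are compact, so a minimizer exists. It has $Z=1$, since otherwise it could be scaled down. Strict convexity of $Z$ gives uniqueness, and hence continuity.

Normalize $N^\circ(S)=1$ and let $\xi=\xi(S)$. By homogeneity $N\le\DP{\cdot}{S}$ on $K^*$, so $Z(\xi+t\xi^*)\ge(1+tV(S))^{-s}$ for $t>0$. Fatou's lemma, applied to the difference quotients at $t=0$, gives $\int\DP{\xi^*}{\bar y}\DP{\xi}{\bar y}^{-1-s}d\nu\le V(S)$. This is \eqref{eqn:riskV}.

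If $V(S_k)\to1$, any limit point $S$ of $\hat S_k$ has $N^\circ(S)\ge1=\DP{\xi^*}{S}$. So $S$ is normal to $\Xi$ at the smooth boundary point $\xi^*$, and $S=\mu$.
\end{proof}

\section{Tempered conformal mirror descent}\label{sec:tempered}

The usual analysis of stochastic mirror descent needs a bound on the second derivative of the dual potential. No such bound holds under \eqref{eqn:assumption} alone. We choose the step so that a smoothed dual potential changes by a prescribed amount, and then no Taylor expansion is needed.

\subsection{The update and two representations}

\begin{definition}[Tempered update]\label{def:tempered}
For $0<\delta<\min\{1,s/D\}$ let
\[
\psi_\delta(\eta)=\delta\log\int_\Theta p_\theta(\eta)^{1/\delta}e^{-\lambda D\varphi(\theta)}\,d\theta,\qquad\eta\in H .
\]
Given $\eta\in H$ and $y\in\overline H$, the {\it tempered update} is $\eta'=\eta+\tau(y-\eta)$, where $\tau\in(0,1)$ solves
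\begin{equation}\label{eqn:tau}
1-\tau=(1-\delta)\,e^{\lambda(\psi_\delta(\eta')-\psi_\delta(\eta))}.
\end{equation}
\end{definition}

The function $\psi_\delta$ is a soft version of the maximum $\psi$. If we replace $\psi_\delta$ by $\psi$ and linearize \eqref{eqn:tau} using $\nabla\psi(\eta)=\theta/(1+\lambda\DP{\theta}{\eta})$, we recover $\tau=\delta w$ as in \eqref{eqn:KWR}. Since $\tau<1$, the tempered update stays in $H$.

For the second representation, define
\[
I_a(S)=\int_\Xi\DP{\xi}{S}^{-a}\,d\xi,\qquad a>D,\quad S\in\inte K .
\]
The integral is finite, because $\DP{\xi}{S}$ is comparable to $|\xi|$ on $K^*$ and $0\notin\Xi$.

\begin{proposition}[Homogeneous form of the update]\label{prop:update}
Equation \eqref{eqn:tau} has a unique solution. Let $a=s/\delta$, and let $S$ be a positive multiple of $\bar\eta$. Then $\bar\eta'$ is a positive multiple of
\begin{equation}\label{eqn:homog}
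S'=(1-\delta)S+\delta w\bar y,
\end{equation}
where $w>0$ is determined by $I_a(S')=I_a(S)$. Moreover,
\begin{equation}\label{eqn:mixture}
w^s\le\frac1{I_a(S)}\int_\Xi\DP{\xi}{S}^{-(a-s)}p_\xi(y)\,d\xi .
\end{equation}
\end{proposition}
\begin{proof}
The substitution $\xi=te^{-\lambda\varphi(\theta)}(1,\lambda\theta)$, $t\ge1$, gives
\[
I_a(\bar\eta)=\frac{|\lambda|^d}{a-D}\,e^{\psi_\delta(\eta)/\delta}.
\]
By homogeneity we may take $S=\bar\eta$. The map $w\mapsto\tau=\delta w/(1-\delta+\delta w)$ is a bijection from $(0,\infty)$ to $(0,1)$, and $S'=\frac{1-\delta}{1-\tau}\bar\eta'$. Hence \eqref{eqn:tau} is equivalent to $I_a(S')=I_a(S)$. As $w$ increases from $0$ to $\infty$, the quantity $I_a(S')$ decreases continuously and strictly from $(1-\delta)^{-a}I_a(S)$ to $0$. So there is exactly one solution.

By the inequality of arithmetic and geometric means,
\[
\DP{\xi}{S'}\ge\DP{\xi}{S}^{1-\delta}\big(w\DP{\xi}{\bar y}\big)^\delta .
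\]
Raising this to the power $-a$ and integrating over $\Xi$ gives \eqref{eqn:mixture}, since $a\delta=s$.
\end{proof}

Inequality \eqref{eqn:mixture} is the key point. However the weight $w$ depends on the observation, $w^s$ is dominated by a multiple of a mixture of densities from the model.

\subsection{Convergence results}
We first estimate $I_a$, using only the convexity of $\Xi$. Let
\[
J_a(S)=\binom{a-1}{D}I_a(S),\qquad \chi(S)=\vol\{\xi\in K^*:\DP{\xi}{S}\le1\},
\]
where $\binom{a-1}{D}=(a-1)\cdots(a-D)/D!\le(ea/D)^D$.

\begin{lemma}\label{lem:volume}
Let $S\in\inte K$ with $N^\circ(S)=1$, and let $D<a\le a'$. Then $J_a(S)\ge\chi(S)$ and
\begin{equation}\label{eqn:ratio}
\max\left\{\frac{J_{a'}(S)}{J_a(S)},\ \frac{I_a(S)}{I_{a'}(S)}\right\}\le\exp\frac{D(a'-a)}{a-D}.
\end{equation}
If $a\ge2D$, then $I_a(S)\le\chi(S)$.
\end{lemma}
\begin{proof}
Let $C_t=\{\xi\in\Xi:\DP{\xi}{S}\le1+t\}$. By convexity the sets $(C_t-\xi(S))/t$ decrease with $t$. Since $\Xi+K^*=\Xi$, they all contain $\{\xi\in K^*:\DP{\xi}{S}\le1\}$. So $f(t)=t^{-D}\vol C_t$ is non-increasing and at least $\chi(S)$. By Fubini's theorem,
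\[
J_a(S)=\int_0^\infty f(t)\,a\binom{a-1}{D}t^D(1+t)^{-a-1}\,dt .
\]
The factor multiplying $f$ is a probability density, so $J_a\ge\chi$. The ratio of the densities for $a'$ and $a$ is non-increasing in $t$, so $J_{a'}\ge J_a$. Also $I_a\ge I_{a'}$, because $\DP{\xi}{S}\ge1$ on $\Xi$. Thus both ratios in \eqref{eqn:ratio} are at least one. Their product is $\prod_{j=1}^D\frac{a'-j}{a-j}$, which proves \eqref{eqn:ratio}.

Finally, integrating over the larger set $\{\xi\in K^*:\DP{\xi}{S}\ge1\}$ gives $I_a\le D\chi/(a-D)$.
\end{proof}

Under \eqref{eqn:homog} with $y=Y$, the pairing with the true parameter changes by
\begin{equation}\label{eqn:z}
\frac{\DP{\xi^*}{S'}}{\DP{\xi^*}{S}}=1-\delta+\delta z,\qquad z=\frac{w\DP{\xi^*}{\bar Y}}{\DP{\xi^*}{S}} .
\end{equation}
The next lemma shows that it decreases on average unless $V(S)$ is close to $1$.

\begin{lemma}\label{lem:drift}
Suppose $c:=a-s>D$, and let $\epsilon=D/(c-D)$. For the tempered update with $Y\sim p_*$, we have $\E z\le e^{2\epsilon}V(S)^{-\sigma}$.
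\end{lemma}
\begin{proof}
Normalize $N^\circ(S)=1$ and write $V=V(S)$. Let $P$ be the probability measure on $\Xi$ with density $\DP{\xi}{S}^{-c}/I_c(S)$. Put
\[
\tilde p=\int p_\xi\,dP(\xi),\qquad u=\big(\tilde p(Y)/p_*(Y)\big)^{1/s}.
\]
By \eqref{eqn:mixture} and \eqref{eqn:ratio} we have $z\le e^\epsilon u/V$. Also $\E u^s=\int\tilde p\,d\nu\le1$. If $s\ge1$, then $\E u\le1$ and we are done.

Let $s<1$, and let $\partial$ denote differentiation in the direction $\xi^*$. By Jensen's inequality, and since $N\ge1$ on $\Xi$,
\[
\E u^{1+s}\le\iint p_\xi^{\,q}\,p_*^{1-q}\,d\nu\,dP=\int N^{-1-s}\,\partial N\,dP\le\int\partial N\,dP .
\]
Every line parallel to $\xi^*$ meets $\Xi$ in a half-line, along which $N$ increases from a value at least $1$. Integration by parts along these half-lines gives
\[
\int_\Xi\partial N\,\DP{\xi}{S}^{-c}\,d\xi\le cV\int_\Xi(N-1)\DP{\xi}{S}^{-c-1}\,d\xi=\frac{cV}{c-D}\,I_{c+1}(S).
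\]
For the equality, integrate along rays from the origin. The variable $t=N(\xi)\ge1$ then carries the weight $t^{D-c-2}$, under which $t-1$ has mean $1/(c-D)$. As $I_{c+1}\le I_c$, we obtain $\E u^{1+s}\le e^\epsilon V$. By H\"older's inequality,
\begin{equation}\label{eqn:holder}
\E u\le(\E u^s)^s(\E u^{1+s})^{1-s}\le e^{\epsilon}V^{1-s},
\end{equation}
and the claim follows.
\end{proof}

We measure the quality of the initial point $\eta_0\in H$ by the largest logarithmic cross-ratio
\begin{equation}\label{eqn:rho}
\rho=\sup_{\theta\in\Theta,\ y\in H}\log\frac{(1+\lambda\DP{\theta}{y})(1+\lambda\DP{\theta^*}{\eta_0})}{(1+\lambda\DP{\theta}{\eta_0})(1+\lambda\DP{\theta^*}{y})}.
\end{equation}
It is nonnegative, and it is finite because $\xi^*\in\inte K^*$ and $\bar\eta_0\in\inte K$. It depends on $\nu$ only through $H$. Given $B\ge\log(sq^2)$, we use the learning rates
\begin{equation}\label{eqn:schedule}
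\delta_k=\frac{q}{qm+(k-k_0)_+},\qquad m=100\,q^3DB,\qquad k_0=\lceil10\,qBm\rceil .
\end{equation}
They are constant up to time $k_0$, and then decay like $q/k$. We have not optimized the numerical constants.

\begin{theorem}[Risk bound for every family]\label{thm:main}
Let $\nu$ satisfy \eqref{eqn:assumption}, let $\theta^*\in\Theta$ and $\eta_0\in H$, and let $B\ge\rho+\log(sq^2)$. Let $\eta_k$ be the tempered update of $\eta_{k-1}$ with observation $Y_k$ and rate \eqref{eqn:schedule}, and let $\theta_k=\theta(\eta_k)$. Then for every $n>k_0$,
\[
\E\,\LL[\theta^*:\theta_n]\le\frac{q^2(d+1)\,(140\,qB+9\log n)}{n-k_0}.
\]
\end{theorem}
\begin{proof}
Let $S_0$ be the multiple of $\bar\eta_0$ with $N^\circ(S_0)=1$. Define $S_k$ by \eqref{eqn:homog}, and let $V_k=V(S_k)$. For $k\ge0$ put
\[
a_k=\frac s{\delta_k},\qquad b_k=a_k-D,\qquad\epsilon_k=\frac{2D}{b_k},\qquad r_k=\frac{a_k}{qb_k},\qquad\beta_k=r_k\delta_k=\frac{s}{qb_k}.
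\]
Since $sq^2=s+2+1/s\ge4$, we have $B\ge\log4$ and
\begin{equation}\label{eqn:blarge}
b_k\ge a_k/2\ge50(s+2+1/s)\,qDB\ge200\,qDB .
\end{equation}
Hence $D/(b_k-s)\le\epsilon_k\le1/4$. Also $a_k/b_k\le1+\min\{s,1/s\}=q\sigma$, so $1/q\le r_k\le\sigma$.

{\it Step 1: A Lyapunov function.} Let $\Lambda$ be the volume of $O=K^*\cap(\xi^*-K^*)$. Define the scale-invariant quantity
\[
U(a,S)=\left(\frac{\DP{\xi^*}{S}^aJ_a(S)}{\Lambda}\right)^{1/(q(a-D))},\qquad U_k=U(a_k,S_k).
\]
On $O$ we have $\DP{\xi}{S}\le\DP{\xi^*}{S}$, and therefore
\begin{equation}\label{eqn:chi}
\chi(S)\DP{\xi^*}{S}^D\ge\Lambda .
\end{equation}
By Lemma \ref{lem:volume}, it follows that
\begin{equation}\label{eqn:UV}
U(a,S)\ge V(S)^{1/q}\ge1 .
\end{equation}
The $k$-th update preserves $J_{a_k}$. By \eqref{eqn:z}, it multiplies $U(a_k,\cdot)$ by $(1-\delta_k+\delta_kz)^{r_k}$, which is at most $1-\beta_k+\beta_kz$. Lemma \ref{lem:drift} now gives
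\begin{equation}\label{eqn:datastep}
\E[U_k\mid\F_{k-1}]\le U(a_k,S_{k-1})\big(1-\beta_k+\beta_ke^{2\epsilon_k}V_{k-1}^{-\sigma}\big).
\end{equation}

{\it Step 2: Decreasing rates.} Let $k>k_0$, and write $\beta=\beta_k$, $\epsilon=\epsilon_k$ and $v=V_{k-1}^{1/q}$. We have $a_k-a_{k-1}=s/q$ and $b_{k-1}=(1-\beta)b_k$. So \eqref{eqn:ratio} implies
\[
U(a_k,S_{k-1})\le e^{\beta\epsilon}\,U_{k-1}^{1-\beta}\,v^\beta .
\]
Since $V_{k-1}^{-\sigma}\le1/v\le1-\beta+\beta/v$ and $e^{2\epsilon}\le1+3\epsilon$, the last factor in \eqref{eqn:datastep} is at most $e^{3\beta\epsilon}(1-\beta+\beta/v)$. The function $v^\beta(1-\beta+\beta/v)$ increases on $[1,\infty)$, and $v\le U_{k-1}$ by \eqref{eqn:UV}. We obtain the linear recursion
\begin{equation}\label{eqn:recursion}
\E[U_k\mid\F_{k-1}]\le e^{h_k}\big((1-\beta_k)U_{k-1}+\beta_k\big),\qquad h_k=4\beta_k\epsilon_k .
\end{equation}
So far we have not used the relation between $B$ and $\rho$.

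Let $x_k=b_k(\E U_k-1)$. Then \eqref{eqn:recursion} gives $x_k\le e^{h_k}(x_{k-1}+b_kh_k)$. Since $h_k=8D(b_k-b_{k-1})/b_k^2$, we have
\[
\sum_{k>k_0}h_k\le\frac{8D}{b_0}\le0.04,\qquad\sum_{k=k_0+1}^nb_kh_k\le8D\log\frac{b_n}{b_0}\le8D\log n .
\]
Hence
\begin{equation}\label{eqn:xn}
x_n\le e^{0.04}\,(x_{k_0}+8D\log n).
\end{equation}

{\it Step 3: Constant rates.} For $k\le k_0$ the parameters do not depend on $k$, and we drop their indices. Let $A_k=\DP{\xi^*}{S_k}$, and put
\[
T=\delta k_0,\qquad\Gamma=\rho+\log(ea/D)+2T .
\]
From \eqref{eqn:schedule} we have $10qB\le T\le11qB$ and $\log(a/D)\le\log100+3B\le7B$. Therefore
\begin{equation}\label{eqn:numbers}
T\ge\rho+q\log(a/D),\qquad2\Gamma+5\le66\,qB\le b/D .
\end{equation}

By \eqref{eqn:rho}, $A_0\DP{\xi}{\bar y}\le e^\rho\DP{\xi}{S_0}\DP{\xi^*}{\bar y}$ for all $\xi\in K^*$ and $y\in\overline H$. This has two consequences. First, since $A_0\ge1$, the set defining $\chi(S_0)$ lies in $e^\rho O$, so $\chi(S_0)\le e^{D\rho}\Lambda$. Second, taking $\xi=\xi(S_0)$ and using $Z(\xi)=Z(\xi^*)=1$, we get $A_0\le e^\rho$.

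Since $J_a(S_k)=J_a(S_0)\le(ea/D)^D\chi(S_0)$, we have
\[
U_k=c_0A_k^r,\qquad\text{where}\qquad c_0=(J_a(S_0)/\Lambda)^{1/(qb)}\le e^{D\Gamma/b}.
\]
Next, $S_k-(1-\delta)^kS_0\in K$, so $\chi(S_k)\le e^{2DT}\chi(S_0)$. By homogeneity, the last statement of Lemma \ref{lem:volume} reads $N^\circ(S)^b\le\chi(S)/I_a(S)$. Hence
\[
N^\circ(S_k)^b\le e^{2DT}\frac{\chi(S_0)}{I_a(S_0)}\le e^{2DT}\binom{a-1}{D}\le e^{D\Gamma}.
\]
Using $V_{k-1}^{-\sigma}\le V_{k-1}^{-r}=(N^\circ(S_{k-1})/A_{k-1})^r$ in \eqref{eqn:datastep}, we get
\[
\E A_k^r\le(1-r\delta)\,\E A_{k-1}^r+r\delta\,e^{(4+\Gamma)D/b}.
\]
By \eqref{eqn:numbers} and $r\ge1/q$,
\[
\E A_{k_0}^r\le e^{r(\rho-T)}+e^{(4+\Gamma)D/b}\le\frac Db+e^{(4+\Gamma)D/b}\le e^{(5+\Gamma)D/b}.
\]
Thus $\E U_{k_0}\le e^{(2\Gamma+5)D/b}$. The exponent is at most $1$, so $x_{k_0}\le132\,qDB$.

{\it Step 4: Conclusion.} By Lemma \ref{lem:basic} and \eqref{eqn:UV}, $\LL[\theta^*:\theta_n]\le sq(U_n-1)$. Since $b_n\ge(n-k_0)s/q$, the risk is at most $q^2x_n/(n-k_0)$. The theorem follows from \eqref{eqn:xn}.
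\end{proof}

In general $I_a$ is a one-dimensional integral of volumes of convex bodies, for which $\varphi$ provides a membership oracle. Such volumes can be approximated by randomized algorithms \cite{DFK91}; we do not analyze the bit complexity of the update here. The estimate $\theta_n$ is found by minimizing a linear function over the convex set $\Xi$. In symmetric cases the update is explicit.

\begin{example}[Streaming estimation of a scatter matrix]
Let $x_k$ be the direction of a sample from a centered elliptical distribution on $\R^p\setminus\{0\}$, $p\ge2$, with scatter matrix $\Sigma$. No moments are assumed. The density of $x_k$ on the sphere is $(\det\Sigma)^{-1/2}(x^\top\Sigma^{-1}x)^{-p/2}$. This is a $\lambda$-exponential family in the statistic $xx^\top$, with $\lambda=-2/p$ and $D=p(p+1)/2$. The cone $K$ consists of the positive semidefinite matrices, and $N=\det^{1/p}$.

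Congruence by a matrix of determinant one preserves $\Xi$ and Lebesgue measure. So $I_a(S)$ is proportional to $(\det S)^{-a/p}$, and the tempered update is, up to scale,
\[
S_k=S_{k-1}+\big((1-\delta_k)^{-p}-1\big)\frac{x_kx_k^\top}{x_k^\top S_{k-1}^{-1}x_k}.
\]
This is a rank-one version of Tyler's iteration \cite{t87}, and it costs $O(p^2)$ operations per sample. Let $S_0$ be the identity, and suppose the condition number of $\Sigma$ is at most $\kappa$. Then $e^\rho\le p\kappa$, so we may take $B=\log(2p^2\kappa)$. Theorem \ref{thm:main} gives an absolute constant $C$ such that
\[
\E\log\frac{\operatorname{tr}(\Sigma^{-1}S_n)/p}{\det(\Sigma^{-1}S_n)^{1/p}}\le\frac{Cp\log(\kappa n)}{n}\qquad\text{for }n\ge Cp^2\log^2(p\kappa).
\]
\end{example}

\section{Global convergence and Fisher efficiency}\label{sec:efficiency}

We now turn to asymptotic results, which need no prior bound on $\rho$. We also treat the following form of \eqref{eqn:KWR}. It agrees with \eqref{eqn:KWR} to first order in $\delta$, and it needs neither $\psi_\delta$ nor a projection.

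\begin{definition}[Plug-in update]
The {\it plug-in update} is $\eta'=\eta+\tau(y-\eta)$, where $\tau=\delta w/(1-\delta+\delta w)$ and $w$ is given by \eqref{eqn:KWR}. Equivalently, it is \eqref{eqn:homog} with $w=N^\circ(S)/\DP{\xi(S)}{\bar y}$.
\end{definition}

\begin{theorem}[Global convergence]\label{thm:global}
Let $\theta^*\in\Theta$ and $\eta_0\in H$ be arbitrary. Then $\theta_k\to\theta^*$ almost surely in each of the following cases.
\begin{enumerate}
\item[(i)] We use the tempered update with the rates \eqref{eqn:schedule}, for any $B\ge\log(sq^2)$.
\item[(ii)] We use the plug-in update with rates $\delta_k\in(0,1)$ such that $k\delta_k$ has a finite positive limit, and $\nu$ gives no mass to any supporting hyperplane of $H$.
\end{enumerate}
\end{theorem}

The condition on $\nu$ in (ii) holds for Student's $t$-distributions and for the Dirichlet perturbation model, in every dimension.

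\begin{proof}
By Lemma \ref{lem:basic} it suffices to show that $V_k\to1$.

(i) In \eqref{eqn:recursion} we have $\sum h_k<\infty$. By the Robbins--Siegmund theorem \cite{RS71}, almost surely $U_k$ converges and $\sum\beta_k(U_{k-1}-1)<\infty$. Since $\sum\beta_k=\infty$, the limit is $1$. Now use \eqref{eqn:UV}.

(ii) Up to scale, the update is $S'=S+\gamma w\bar Y$ with $\gamma=\delta/(1-\delta)$. Here $z=u/V(S)$, where $u=(p_{\xi(S)}(Y)/p_*(Y))^{1/s}$. We have $\E u^s=1$, and $\E u^{1+s}\le V(S)$ by \eqref{eqn:riskV}. Using Jensen's inequality if $s\ge1$, and H\"older's as in \eqref{eqn:holder} if $s<1$, we get
\begin{equation}\label{eqn:plugin}
\E z\le V(S)^{-\sigma},\qquad\E z^{1+s}\le1 .
\end{equation}

{\it Step 1: The iterates return to $\{V\le R\}$, where $R=(4D)^{1/\sigma}$.} We have $D!\,\chi(S)=\int_{K^*}e^{-\DP{\xi}{S}}d\xi$. Let $P$ be the probability measure on $K^*$ with density proportional to this integrand. Its mean $\xi_P$ is $D$ times the centroid of the section $\{\xi\in K^*:\DP{\xi}{S}=1\}$. A nonnegative affine function on a $d$-dimensional convex body is at most $D$ times its value at the centroid. Therefore
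\[
t(\xi):=\frac{\DP{\xi}{\bar Y}}{\DP{\xi_P}{\bar Y}}\le\DP{\xi}{S},\qquad\xi\in K^* .
\]
Taking $\xi=\xi(S)$ shows that $w\ge1/\DP{\xi_P}{\bar Y}$. Moreover, $\int t\,dP=1$ and $\int t^2dP\le D(D+1)$. So for small $\gamma$, whatever the observation,
\[
\frac{\chi(S')}{\chi(S)}\le\int e^{-\gamma t}\,dP\le1-\frac\gamma2 .
\]
The function $W(S)=\log(\chi(S)\DP{\xi^*}{S}^D/\Lambda)$ is scale-invariant, and it is nonnegative by \eqref{eqn:chi}. By \eqref{eqn:plugin}, its expected increment is at most $-\gamma/2+D\gamma V(S)^{-\sigma}$. This is at most $-\gamma/4$ when $V(S)>R$. Since $\sum\gamma_k=\infty$, optional stopping shows that $V_k\le R$ infinitely often, almost surely.

{\it Step 2: The sets $\{\hat S:V(S)\le R'\}$ are compact in $\inte K$.} Let $S\in\partial K$, and choose a nonzero $\xi\in K^*$ with $\DP{\xi}{S}=0$. By assumption $\DP{\xi}{\bar y}>0$ for $\nu$-almost every $y$. So for each $\epsilon>0$ we have $Z(\epsilon\xi^*+t\xi)\to0$ as $t\to\infty$, and hence $N^\circ(S)\le\epsilon\DP{\xi^*}{S}$. Thus $N^\circ$ vanishes on $\partial K$. The claim follows by upper semicontinuity.

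{\it Step 3: Convergence.} We have
\[
\log\frac{V(S')}{V(S)}=\log(1+\gamma z)-\log\frac{N^\circ(S')}{N^\circ(S)},\qquad
1+\gamma\frac{\DP{\xi(S')}{\bar Y}}{\DP{\xi(S)}{\bar Y}}\le\frac{N^\circ(S')}{N^\circ(S)}\le1+\gamma .
\]
Suppose $V(S)\le2R$, and fix $M>0$. The event $\{z\le M\}$ has probability at least $1-1/M$. On it, $\hat S'-\hat S=O(\gamma)$ and $\DP{\xi(S)}{\bar Y}\ge\DP{\xi^*}{\bar Y}/(2RM)$. By Step 2 and the continuity of $\xi(\cdot)$, the ratio $\DP{\xi(S')}{\bar Y}/\DP{\xi(S)}{\bar Y}$ tends to $1$ uniformly on this event as $\gamma\to0$. Since $M$ is arbitrary,
\begin{equation}\label{eqn:logdrift}
\E\log\frac{V(S')}{V(S)}\le-\gamma\big(1-V(S)^{-\sigma}-o(1)\big)\quad\text{uniformly on }\{V\le2R\}.
\end{equation}

The increments of $\log V_k$ are at most $\gamma_k(1+z)$ in absolute value. By \eqref{eqn:plugin}, their moments of order $1+\sigma\in(1,2]$ are summable. Hence almost surely they tend to zero, and the martingale part of $\log V_k$ converges \cite[Theorem 2.17]{HH80}. Fix $1<v<v'\le2R$. By \eqref{eqn:logdrift}, the sequence $V_k$ makes only finitely many upcrossings of $[v,v']$, and it cannot remain in $[v,2R]$ forever. Together with Step 1, this gives first $\limsup V_k\le R$ and then $V_k\to1$.
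\end{proof}

\begin{theorem}[Fisher efficiency]\label{thm:efficiency}
In either case of Theorem \ref{thm:global}, suppose that $\delta_k=q/(k+k_1)$ for some constant $k_1$ and all large $k$, as is true for \eqref{eqn:schedule}. Let $\mathcal I$ be the Fisher information at $\theta^*$. Then
\[
\theta_n-\theta^*=\mathcal I^{-1}\,\frac1n\sum_{k=1}^n\nabla_\theta\log p_{\theta^*}(Y_k)+O_P\Big(\frac{\log n}n\Big).
\]
In particular, $\sqrt n(\theta_n-\theta^*)$ converges in law to $\mathcal N(0,\mathcal I^{-1})$.
\end{theorem}
\begin{proof}
The vector $X=\bar Y/\DP{\xi^*}{\bar Y}$ is bounded, and its mean is $\mu\in\inte K$. Its covariance matrix $Q$ has kernel $\R\xi^*$. Both updates take the form
\[
\hat S'=\frac{(1-\delta)\hat S+\delta zX}{1-\delta+\delta z}.
\]
For the plug-in update, $z$ equals $z_0=\DP{\xi(S)}{\hat S}/\DP{\xi(S)}{X}$.

We first linearize. Let $\xi=\xi^*+v$ lie on the surface $\{Z=1\}$, whose tangent space at $\xi^*$ is $\mu^\perp$. For small $v$ we have $\xi=\xi(S)$, where
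\[
\hat S=\frac{\E[X\DP{\xi}{X}^{-1-s}]}{\E[\DP{\xi}{X}^{-1-s}]}=\mu-(1+s)Qv+O(|v|^2).
\]
So $\xi(\cdot)$ is smooth near $\mu$. Put $\Delta=\hat S-\mu$. Since $z_0=1-\DP{v}{X-\mu}+O(|v|^2)$,
\begin{equation}\label{eqn:meanfield}
\E[z_0(X-\hat S)]=-\Delta-Qv+O(|\Delta|^2)=-\Delta/q+O(|\Delta|^2).
\end{equation}

Next we show that the tempered update has $z=z_0+O(\delta)$, uniformly in $X$ and in $\hat S$ near $\mu$. Let $P$ have density proportional to $\DP{\xi}{S}^{-a}$ on $\Xi$. The equation for $z$ is $\int F(zt)\,dP=1$, where
\[
F(x)=(1-\delta+\delta x)^{-s/\delta},\qquad t=\DP{\xi}{X}/\DP{\xi}{\hat S}.
\]
Here $t$ is a bounded smooth function of $\theta\in\Theta$. Under $P$, the density of $\theta$ is proportional to $p_\theta(\eta)^{(a-D)/s}(1+\lambda\DP{\theta}{\eta})^{-D}$. The function $p_\theta(\eta)$ has a unique maximum, which is interior and nondegenerate. Laplace's method therefore gives
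\[
\int(z_0t-1)\,dP=O(\delta),\qquad\int(z_0t-1)^2\,dP=O(\delta).
\]
We have $F(1)=1$ and $F'(1)=-s$, and $F''$ is bounded on $[0,\infty)$ uniformly in small $\delta$. Hence $\int F((1+h)z_0t)\,dP=1-sh+O(\delta+h^2)$ for small $h$. The left side decreases in $h$, so the root has $h=O(\delta)$.

In both cases, whenever $\hat S_{k-1}$ lies in a small neighborhood $\mathcal U$ of $\mu$, we thus have
\begin{equation}\label{eqn:local}
\Delta_k=\Delta_{k-1}+\delta_k\big(-\Delta_{k-1}/q+X_k-\mu+\zeta_k\big)+O(\delta_k|\Delta_{k-1}|^2+\delta_k^2),
\end{equation}
where $\zeta_k=O(|\Delta_{k-1}|)$ is a martingale difference. Fix a large $j$, and let $\Omega_k$ be the event that $\hat S_i\in\mathcal U$ for $j\le i\le k$. If $\mathcal U$ is small, \eqref{eqn:local} implies
\[
\E[|\Delta_k|^2;\Omega_k]\le\Big(1-\frac{3}{2k}\Big)\E[|\Delta_{k-1}|^2;\Omega_{k-1}]+O(k^{-2}).
\]
Hence $\E[|\Delta_k|^2;\Omega_k]=O(1/k)$. Multiply \eqref{eqn:local} by $k+k_1$ and sum. The linear terms telescope, and on $\bigcap_k\Omega_k$ we obtain
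\[
(n+k_1)\Delta_n=q\sum_{k=1}^n(X_k-\mu)+O_P(\log n).
\]
By Theorem \ref{thm:global}, the probability of $\bigcap_k\Omega_k$ tends to one as $j\to\infty$. Consequently $v_n=\xi(S_n)-\xi^*$ satisfies
\[
s^2Qv_n=-\frac sn\sum_{k=1}^n(X_k-\mu)+O_P\Big(\frac{\log n}{n}\Big).
\]
On the tangent space $\mu^\perp$, the score is $-s(X-\mu)$ and the Fisher information is $s^2Q$. The smooth change of coordinates to $\theta$ completes the proof.
\end{proof}

The metric induced by $\LL$ is $q\mathcal I$, so $n\LL[\theta^*:\theta_n]$ converges in law to $q/2$ times a chi-squared variable with $d$ degrees of freedom. By the local asymptotic minimax theorem \cite[Chapter 8]{vdV98}, no estimator improves on the risk $qd/(2n)$ uniformly near $\theta^*$. This is the sense in which Theorem \ref{thm:main} is nearly optimal.

The same factor $q$ explains the learning rate. In \cite{KWR22}, efficiency is stated for $\delta_k=1/k$. For that choice and $-1<\lambda<0$, the central limit theorem for stochastic approximation \cite{f68}, applied to \eqref{eqn:local}, gives the larger covariance $\mathcal I^{-1}/(1-\lambda^2)$.

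\section{Comparison with maximum likelihood}\label{sec:mle}

For an exponential family, the online estimator is essentially the maximum likelihood estimator. For $\lambda<0$ the two can behave very differently. The first difference is statistical: a single observation can pull the likelihood towards the boundary.

\begin{proposition}[No uniform consistency]\label{prop:inconsistent}
Let $d>1+2s$. There is $c=c(d,\lambda)>0$ such that for every $n$ there is a finitely supported $\nu$ with the following properties. For $\theta^*=0$ and $\eta_0=0$ we have $\rho\le\log2$. For every sample of size $n$, every $\theta$ whose log-likelihood is within $1$ of the supremum satisfies $\LL[\theta^*:\theta]\ge c$.
\end{proposition}
\begin{proof}
Let $\nu$ be a symmetric, finitely supported probability measure on the unit sphere which is close to the uniform measure in the weak topology. Write $t=\lambda\theta$. By symmetry $|\DP{t}{y}|\le1$ for $\theta\in\Theta$ and $y\in H$, so $\rho\le\log2$. If $|t|\le1/2$, the log-likelihood is at most $ns\log3$.

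Now take $t=-(1-h)Y_1$ with $0<h<1$. Then $1+\DP{t}{y}\ge(1-\DP{Y_1}{y})/2$. Since $2s<d-1$, the power $-s$ of the right side is integrable for the uniform measure. Hence there is $C=C(d,\lambda)$ such that $e^{\varphi(\theta)}\le C$ for all $Y_1$, provided $\nu$ is close enough to uniform, depending on $h$. The log-likelihood at this point is at least $s\log(1/h)-n\log(2^sC)$. Choosing $h$ small, we see that all near-maximizers have $|t|>1/2$.

For such $t$, we have $p_\theta(-y)\ge(5/3)^sp_\theta(y)$ on the cap $\{\DP{t}{y}\ge|t|/2\}$. The $\nu$-measure of this cap is bounded below in terms of $d$. So $p_\theta$ is bounded away from $p_*=1$ in total variation, and Pinsker's inequality finishes the proof.
\end{proof}

On all of these families, Theorem \ref{thm:main} applies with the same $B$, and gives risk $O(\log n/n)$ uniformly. The second difference is computational.

\begin{proposition}[NP-hardness]\label{prop:hard}
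Fix $\lambda<0$. Given a finitely supported rational measure $\nu$ and a sample in its support, it is NP-hard to compute the supremum of the log-likelihood to within $s/20$.
\end{proposition}
\begin{proof}
Take a graph on $\{1,\ldots,d\}$ with nonempty edge set $E$ and maximum cut $M$. Let the sample consist of the points $\pm(e_i-e_j)/4$ for $ij\in E$, where $(e_i)$ is the standard basis. Let $G$ consist of these points and the points $\pm e_i$. Give mass $1$ to the origin and mass $\epsilon$ to each point of $G$. Then $t=\lambda\theta$ ranges over $(-1,1)^d$, and the log-likelihood is
\[
sf(t)-2|E|\varphi(\theta),\qquad f(t)=-\sum_{ij\in E}\log\Big(1-\frac{(t_i-t_j)^2}{16}\Big).
\]
The function $f$ is convex, so its maximum on the closed cube is attained at a vertex and equals $M\log(4/3)$. Also $\varphi\ge0$.

Multiply an optimal vertex by $1-h$, where $h=1/(40|E|)$. This lowers $f$ by at most $1/40$, and at the new point $\varphi\le\epsilon|G|h^{-s}$. An inverse polynomial choice of $\epsilon$ makes $2|E|\varphi\le s/40$ there. The supremum is then within $s/20$ of $sM\log(4/3)$. Since $\frac12\log(4/3)>1/10$, an approximation to within $s/20$ determines $M$.
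\end{proof}

\section{Discussion and future directions}\label{sec:discussion}

We have shown that heavy-tailed $\lambda$-exponential families retain a basic statistical feature of exponential families: one running average in the dual coordinates yields an efficient estimate. The weights in this average must be chosen sequentially. With the tempered choice, the guarantee is uniform over all reference measures with a given convex support. We now describe related work and the sources of our methods.

Asymptotically efficient recursive estimation is classical. Its Riemannian form is developed in \cite{ZS19}, under assumptions which keep the iterates in a compact set. The local calculation in Theorem \ref{thm:efficiency} is of this standard kind. What is new here is the global control in Theorems \ref{thm:main} and \ref{thm:global}. Risk bounds without regularity assumptions are available in Hellinger distance for $\rho$-estimators \cite{BBS17}, which apply to far more general models and are robust to misspecification. They require a min-max computation over the stored sample. For scatter matrices, finite-sample guarantees for Tyler's batch estimator are given in \cite{FM20}, and these already apply with far fewer than $p^2$ samples. We know of no earlier finite-sample bound, or global convergence theorem, for an online estimator of a general $\lambda$-exponential family.

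Comparing an update with a mixture, as in \eqref{eqn:mixture}, is the idea behind the aggregating algorithm \cite{v01}. Smoothing a support function by integration over a convex set is the idea behind the entropic barrier \cite{BE19}. The integration by parts in Lemma \ref{lem:drift} is an analogue of the identity of Diaconis and Ylvisaker for conjugate priors \cite{DY79}. Approximate Bayesian filtering with deformed exponential families was considered in \cite{FSS17}. Proposition \ref{prop:inconsistent} follows the pattern of classical counterexamples to maximum likelihood \cite{l90}, and Proposition \ref{prop:hard} is related to the hardness of minimizing a product of linear functions \cite{m96}.

Several questions remain. We do not know whether a one-pass method can remove the factor $\log n$ from Theorem \ref{thm:main}, or attain the same bound without being given $B$. It would be useful to have a uniform finite-sample bound for the plug-in update, which is cheaper than the tempered one. Finally, we have assumed that the model is correct and that $\lambda$ is known. Since \eqref{eqn:mixture} holds for every observation, it may be a starting point for misspecified models and for choosing $\lambda$ from the data.

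\begin{thebibliography}{99}\small
\bibitem{a98} S.~Amari. Natural gradient works efficiently in learning. {\it Neural Comput.}, 10:251--276, 1998.
\bibitem{BBS17} Y.~Baraud, L.~Birg\'e, and M.~Sart. A new method for estimation and model selection: $\rho$-estimation. {\it Invent. Math.}, 207:425--517, 2017.
\bibitem{BE19} S.~Bubeck and R.~Eldan. The entropic barrier: exponential families, log-concave geometry, and self-concordance. {\it Math. Oper. Res.}, 44:264--276, 2019.
\bibitem{DY79} P.~Diaconis and D.~Ylvisaker. Conjugate priors for exponential families. {\it Ann. Statist.}, 7:269--281, 1979.
\bibitem{DFK91} M.~Dyer, A.~Frieze, and R.~Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. {\it J. ACM}, 38:1--17, 1991.
\bibitem{f68} V.~Fabian. On asymptotic normality in stochastic approximation. {\it Ann. Math. Statist.}, 39:1327--1332, 1968.
\bibitem{FM20} C.~Franks and A.~Moitra. Rigorous guarantees for Tyler's M-estimator via quantum expansion. In {\it Conference on Learning Theory}, 2020.
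\bibitem{FSS17} F.~Futami, I.~Sato, and M.~Sugiyama. Expectation propagation for $t$-exponential family using $q$-algebra. In {\it Advances in Neural Information Processing Systems}, 2017.
\bibitem{GCE23} T.~Guilmeau, E.~Chouzenoux, and V.~Elvira. On variational inference and maximum likelihood estimation with the $\lambda$-exponential family. arXiv:2310.05781, 2023.
\bibitem{HH80} P.~Hall and C.~C. Heyde. {\it Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{KWR22} A.~S. Kainth, T.-K.~L. Wong, and F.~Rudzicz. Conformal mirror descent with logarithmic divergences. arXiv:2209.02938, 2022.
\bibitem{l90} L.~Le~Cam. Maximum likelihood: an introduction. {\it Int. Stat. Rev.}, 58:153--171, 1990.
\bibitem{m96} T.~Matsui. NP-hardness of linear multiplicative programming and related problems. {\it J. Global Optim.}, 9:113--119, 1996.
\bibitem{n11} J.~Naudts. {\it Generalised Thermostatistics}. Springer, 2011.
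\bibitem{order26} Order-invariant online learning forces an exponential family. arXiv:2612.28764, 2026.
\bibitem{rm15} G.~Raskutti and S.~Mukherjee. The information geometry of mirror descent. {\it IEEE Trans. Inform. Theory}, 61:1451--1457, 2015.
\bibitem{RS71} H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In {\it Optimizing Methods in Statistics}, pages 233--257. Academic Press, 1971.
\bibitem{TWYZ25} X.~Tian, T.-K.~L. Wong, J.~Yang, and J.~Zhang. Maximum likelihood estimation for the $\lambda$-exponential family. arXiv:2505.03582, 2025.
\bibitem{t87} D.~E. Tyler. A distribution-free $M$-estimator of multivariate scatter. {\it Ann. Statist.}, 15:234--251, 1987.
\bibitem{vdV98} A.~W. van~der Vaart. {\it Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{v01} V.~Vovk. Competitive on-line statistics. {\it Int. Stat. Rev.}, 69:213--248, 2001.
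\bibitem{w18} T.-K.~L. Wong. Logarithmic divergences from optimal transport and R\'enyi geometry. {\it Inf. Geom.}, 1:39--78, 2018.
\bibitem{WZ22} T.-K.~L. Wong and J.~Zhang. Tsallis and R\'enyi deformations linked via a new $\lambda$-duality. {\it IEEE Trans. Inform. Theory}, 68:5353--5373, 2022.
\bibitem{ZS19} J.~Zhou and S.~Said. Fast, asymptotically efficient, recursive estimation in a Riemannian manifold. {\it Entropy}, 21:1021, 2019.
\end{thebibliography}

\end{document}
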